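# How Far Can On-Device Budgeting Go? Tight Limits under Pure Differential Privacy with Laplace Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In Cookie Monster, devices compute ad-attribution reports, a service sums the reports and adds Laplace noise, and an additive filter on each device enforces pure ε-differential privacy (DP) for every epoch of its data. We ask how many more queries any device-side logic could answer with the same service and guarantee. We assume that the noisy sums are used as the answers and that privacy must hold even for a batch of one device.

Consider worst-case workloads, mean squared error $2b^2$, batches of $n\gg b$ devices, and windows of $k$ epochs with $N$ possible records each, where $N$ is superpolynomial in $bk$. Put $L=k\ln N$ and let $b\to\infty$. If $n\gg\epsilon b^2/L$, no scheme answers more than $(1+o(1))\epsilon b$ queries, so the additive filter is optimal. If $L\ll b$, no scheme answers more than $(1+o(1))\epsilon^2b^2/(2L)$. The threshold on $n$ is tight up to a constant, and the second bound is attained when $n\ll b^2/L^2$. A device thus pays for its whole window even though only one epoch is protected. A central curator does not: it can answer $\Omega(\epsilon^2b^2/\ln(nkN))$ queries given in advance.

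## 1 Introduction

Browsers are replacing cross-site tracking with measurement APIs that offer differential privacy. Cookie Monster, by Tholoniat et al. [1], supplies the accounting used in the W3C Attribution draft [2]. It measures utility by the number of accurate queries available under a fixed guarantee, and raises that number by changing only the device.

This design invites a question: how much further can changes to the device go? A device could randomize its reports, correlate them across queries, or abandon filters altogether. The tightness of basic composition does not rule out gains from such behavior. Indeed, central pure-DP mechanisms can answer quadratically more queries than basic composition allows [8].

This paper answers the question asymptotically for worst-case workloads, in the model of §4.1. Our first contribution is a proof that the additive filter is optimal for large batches, including its leading constant (Thm. 1). The proof makes no assumption about how the device accounts for privacy.

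Our second contribution is a limit that also covers smaller batches (Thm. 2). It depends on the description length $L=k\ln N$ of the entire attribution window, although neighboring databases differ in a single epoch.

Our third contribution is to locate both bounds precisely (§4.3). Device-side schemes match them, while a central mechanism beats every device-side scheme by a factor $\Omega(\min\{k,\epsilon b/\ln N\})$ when $n\le N$. Consequently, our bounds cannot follow from packing [8, 9] or any other argument that applies to all DP mechanisms.

## 2 Review of On-Device Budgeting

### 2.1 Example Scenario

A bookseller runs a catalog of $N$ ads, and a customer's browser stores at most one of them per week. The bookseller wants to compare many ways of splitting the catalog into two groups. For each split, it asks the customer's device for $+1$ or $-1$ according to which group receives credit, and sums over $n$ customers. With a longer window, the credit may depend on the last $k$ weeks.

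### 2.2 The Additive Filter

The service adds Laplace noise of scale $b$ to each sum, giving mean squared error $2b^2$. Cookie Monster charges an epoch its individual sensitivity divided by $b$. It drops the epoch from any report that would push the total charge above $\epsilon$. An epoch that affects every query with sensitivity 1 therefore supports $\lfloor\epsilon b\rfloor$ queries.

### 2.3 Improvement Opportunity

The optimizations in [1] lower the charge of epochs that have little influence on a report. We study the remaining case, in which the influence is real and any gain must come from changing what the device sends.

## 3 Overview

The table gives the optimal number of queries, with $n_0=2\epsilon b^2/L$ and under the assumptions of §4.1.

| Architecture | Batch size | Number of queries |
|---|---|---|
| On-device | $n\gg n_0$ | $(1+o(1))\,\epsilon b$ |
| On-device | $n\le n_0/20$ | $\Theta(\epsilon^2b^2/L)$ |
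| On-device | $n\ll b^2/L^2$ | $(1+o(1))\,\epsilon^2b^2/(2L)$ |
| Off-device | any | $\Omega(\epsilon^2b^2/\ln(nkN))$ |

**Clipping before the noise.** Pure DP constrains every outcome, however unlikely. By weighting outcomes suitably, we obtain constraints on certain *clipped* functions of a device's reports before noise is added. We use one that rewards agreement with the true answers for a window $G$. An accurate device holding $G$ scores well, so the same device with one epoch erased must score nearly as well. It does not know the erased record, so it can keep up only through rare, very large scores.

**A cascade across epochs.** Those rare reports depend on the other epochs, which need protection too. Erasing another epoch may lower the expected score by a factor $e^\epsilon$. After $d$ erasures, however, the excess score sits on an event of probability $N^{-\Omega(d)}$. Raising the score to the power $1+O(1/(d\ln N))$ recovers the loss. These corrections form a harmonic series, so all $k$ epochs can be erased at almost no cost. An empty device must then imitate all $N^k$ windows, which the clipping makes impossible.

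## 4 Formal Modeling and Analysis

### 4.1 Formal System Model

**Data model.** We fix the public events and model only private ones. A *window* is $F\in(\{\emptyset\}\cup[N])^k$, and it is *full* if no entry is $\emptyset$. Two windows are *neighbors* if one results from emptying one epoch of the other. A database is $D=(F^1,\dots,F^n)$.

**Query model.** A *workload* is a map $A$ from windows to $[-1,1]^T$. It vanishes on the empty window, and each coordinate $A_t$ changes by at most 1 between neighbors. The true answers are $Q(D)=\sum_iA(F^i)$.

**On-device schemes.** Given the workload, a scheme chooses a scale $b'>0$ and, for each window $F$, an arbitrary distribution for a report vector $R(F)\in\mathbb R^T$. All devices run the same scheme with independent coins. The answers are
$$\mathcal M(D)=\sum_iR(F^i)+\mathrm{Lap}(b')^{\otimes T}.$$

**Privacy.** A scheme is *$\epsilon$-DP* if the laws of $R(F)+\mathrm{Lap}(b')^{\otimes T}$ for neighboring windows are within a factor $e^\epsilon$ on every event. Noise from other devices earns no credit, because the querier chooses the batch and may fill it with devices it controls. Cookie Monster meets this requirement [1, Thm. 1, Case 1].

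**Accuracy.** A mechanism is *$b$-accurate* if $\frac1T\mathbb E\|\mathcal M(D)-Q(D)\|_2^2\le2b^2$ for all $D$.

**Capacity.** $T_{\rm on}$ is the largest $T$ such that every workload of at most $T$ queries has an $\epsilon$-DP, $b$-accurate on-device scheme. $T_{\rm off}$ is defined likewise for arbitrary central mechanisms with device-epoch $\epsilon$-DP. We have $T_{\rm off}\ge T_{\rm on}\ge\lfloor\epsilon b\rfloor$.

**Standing assumptions.** Throughout, $\epsilon>0$ is fixed, $b\to\infty$, and $n,k,N$ depend on $b$ with
$$n/b\to\infty,\qquad \ln N/\ln(bk)\to\infty.\tag{$*$}$$
The first condition says that the error is small relative to the batch. We write $L=k\ln N$ and $n_0=2\epsilon b^2/L$.

### 4.2 Lower Bounds

Proofs are in Appendix A.

**Theorem 1 (Optimality of the additive filter).** Assume $(*)$ and fix $c\in(0,1)$. If $n\ge n_0/c$, then
$$T_{\rm on}\le\Big(\frac{2}{1+\sqrt{1-c}}+o(1)\Big)\epsilon b.$$
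In particular, $T_{\rm on}=(1+o(1))\epsilon b$ if $n/n_0\to\infty$.

Intuitively, a large batch leaves each report a variance of at most $2b^2/n$. A device needs variance about $L/\epsilon$ before it can gain more than a factor of two.

**Theorem 2 (The whole window is charged).** Assume $(*)$ and $L=o(b)$. Then
$$T_{\rm on}\le(1+o(1))\frac{\epsilon^2b^2}{2L}.$$

This is the rate that advanced composition gives at $\delta=N^{-k}$, one over the number of full windows.

For $k=1$, the hard workload in both theorems is the comparison of ad groups in §2.1. For $k>1$, it is a random function of the whole window. We do not claim the dependence on $k$ for last-touch attribution.

### 4.3 Tightness and Separation

Proofs are in Appendices B and C.

**Theorem 3 (Tightness).** Assume $(*)$.

- **Case 1:** If $n\le n_0/20$, then $T_{\rm on}\ge(1/64-o(1))\,\epsilon^2b^2/L$.
- **Case 2:** If $n=o(b^2/L^2)$, then $T_{\rm on}\ge(1-o(1))\,\epsilon^2b^2/(2L)$.

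Each hypothesis implies $L=o(b)$, so Thm. 2 applies in both cases.

**Theorem 4 (Off-device capacity).** Assume $(*)$. For large $b$,
$$T_{\rm off}\ge\Big\lfloor\frac{\epsilon^2b^2}{256\ln(nkN)}\Big\rfloor.$$

This mechanism needs the workload in advance and is not claimed to be efficient. Our lower bounds grant on-device schemes the same freedoms.

**Corollary 5 (Separation).** Assume $(*)$ and $n\le N$. Then $T_{\rm off}/T_{\rm on}=\Omega(\min\{k,\epsilon b/\ln N\})$.

*Proof.* Along a subsequence with $L/b\to0$, apply Thm. 2. Along one with $L/b$ bounded below, $n_0=O(b)=o(n)$, so Thm. 1 applies. Hence $T_{\rm on}\le(1+o(1))\max\{\epsilon b,\epsilon^2b^2/(2L)\}$. Combine this with Thm. 4, $\ln(nkN)\le3\ln N$, and $T_{\rm off}\ge T_{\rm on}$. ∎

For example, with $k\approx b$, $n\approx b^{3/2}$ and $\ln N\approx\ln^2b$, devices answer $(1+o(1))\epsilon b$ queries and a curator answers $\Omega(\epsilon^2b^2/\ln^2b)$.

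## 5 Related Work

**Budgeting systems and filters.** Cookie Monster builds on individual accounting and privacy filters [3, 4, 5]. Later work addresses depletion attacks [2], the validity of tighter filters [6], and threshold queries under approximate DP [7]. These papers analyze particular accounting methods. We bound all report distributions for a fixed service.

**Lower bounds.** The closest work is the packing method of Hardt and Talwar [8] and De [9]. For large enough databases it limits capacity to $O(\epsilon b+\epsilon^2b^2/\ln N)$, with no factor $k$ and no batch-size threshold of the kind in Thm. 1. Asi et al. [10] prove lower bounds for selection through Gaussian aggregation, assuming that privacy is derived by composition. Our Lemma 7 is a continuous analog of a criterion of Gupte and Sundararajan [11]. The noise decomposition in Lemma 6 appears in [12].

**Beyond basic composition.** The order $\epsilon^2b^2/L$ is already achievable centrally [8], and recent work gives other ways past basic composition under pure DP [13, 14, 15]. Thm. 3 serves to show that our lower bounds are tight. It uses the folklore idea of mixing in a rare data-independent output (see [13]), along with Rényi moments as in [14, 16]. Thm. 4 analyzes the smoothed inverse sensitivity mechanism [17, 18] by a volume estimate in the spirit of [8].

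## 6 Conclusion

In our model, Cookie Monster's additive filter is asymptotically optimal for large batches and worst-case workloads. Smaller batches allow a gain, limited by the description length of the whole window. We leave open the range $n_0/20<n\le n_0$, services with other noise distributions, and queriers that decode their answers from differently encoded reports.

## References

1. P. Tholoniat et al. Cookie Monster: Efficient on-device budgeting for differentially-private ad-measurement systems. SOSP 2024.
2. P. Tholoniat et al. Big Bird: Resilient privacy budgeting across untrusted web domains. SOSP 2026.
3. H. Ebadi, D. Sands, G. Schneider. Differential privacy: Now it's getting personal. POPL 2015.
4. R. Rogers, A. Roth, J. Ullman, S. Vadhan. Privacy odometers and filters. NeurIPS 2016.
5. V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.
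6. M. Regehr et al. Privacy filters are captured by residues. arXiv:2602.15815.
7. P. Liu et al. Adaptive target-charging with privacy filters and individual accounting. arXiv:2612.17559.
8. M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
9. A. De. Lower bounds in differential privacy. TCC 2012.
10. H. Asi et al. Complexity of differentially private selection via federated APIs. arXiv:2610.38789.
11. M. Gupte, M. Sundararajan. Universally optimal privacy mechanisms for minimax agents. PODS 2010.
12. F. Koufogiannis, S. Han, G. Pappas. Gradual release of sensitive data under differential privacy. J. Privacy and Confidentiality, 2016.
13. Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071.
14. J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.
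15. Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.
16. M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016.
17. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
18. H. Asi, J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630.

## A Proofs of Lower Bounds (§4.2)

Our hard workloads set $A(G)=\sigma_G\in\{\pm1\}^T$ on full windows and $A=0$ elsewhere. Each coordinate has sensitivity 1, as required. We write $\mathbb E_F$ for expectation over the reports of a device holding $F$.

### A.1 Reduction to One Device

**Lemma 6.** Take an $\epsilon$-DP, $b$-accurate scheme for such a workload, and put $Z=R/b$. Then $Z+\mathrm{Lap}(1)^{\otimes T}$ is $\epsilon$-DP, and every full $G$ satisfies
$$\sum_t\sigma_{G,t}\mathbb E_GZ_t\ge(1-\beta)\frac Tb,\qquad\sum_t\mathbb E_GZ_t^2\le\frac{Tv}{b^2},\tag1$$
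where $\beta=\sqrt2\,b/n=o(1)$ and $v=2b^2/n+(1+\beta)^2=o(b)$.

*Proof.* When all devices hold $G$, accuracy reads
$$2b'^2+\frac nT\sum_t\mathrm{Var}_G(R_t)+\frac{n^2}T\sum_t(\mathbb E_GR_t-\sigma_{G,t})^2\le2b^2.$$
So the average variance is at most $2b^2/n$ and the root mean square bias is at most $\beta$. This gives (1).

Also $r=b'^2/b^2\le1$. The identity of characteristic functions
$$\frac1{1+b^2u^2}=\frac1{1+b'^2u^2}\Big(r+\frac{1-r}{1+b^2u^2}\Big)$$
shows that $\mathrm{Lap}(b)$ is $\mathrm{Lap}(b')$ plus independent noise. Privacy follows by post-processing. ∎

Call $\phi:\mathbb R^T\to[0,\infty)$ a *test* if $\phi(z)=\int2^{-T}e^{-\|y-z\|_1}d\nu(y)$ for some nonnegative measure $\nu$. Sums of tests are tests. So are products of one-dimensional tests, one per coordinate.

**Lemma 7.**

(a) For a test $\phi$ and neighbors $F,F'$, we have $\mathbb E_F\phi(Z)\le e^\epsilon\mathbb E_{F'}\phi(Z)$.

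(b) Let $g:\mathbb R\to[0,\infty)$ be continuous and piecewise $C^2$ with finitely many pieces, with $g,g',g''$ bounded. If $g''\le g$ on each piece and $g'$ never jumps upward, then $g$ is a test.

*Proof.* (a) The output densities $y\mapsto\mathbb E_F2^{-T}e^{-\|y-Z\|_1}$ are continuous, so the DP inequality holds at every $y$. Integrate it against $\nu$.

(b) As a distribution, $\nu=g-g''$ is a nonnegative measure. Two integrations by parts give $\int\frac12e^{-|y-z|}d\nu(y)=g(z)$. ∎

### A.2 The Hard Workload

A *$d$-subcube* is a set of $N^d$ full windows obtained by fixing the last $k-d$ epochs. Let $\mu$ be the uniform measure on $\{\pm1\}^T$.

**Lemma 8.** Let $T,N\ge2$ and $W=2T(2T^2+L+1)$. There are vectors $(\sigma_G)$ such that, for every $d\in[k]$, every $d$-subcube $\mathcal C$ and every open halfspace $H$,
$$\Pr_{G\in\mathcal C}[\sigma_G\in H]\le(1+1/T)\,\mu(H)+WN^{-d}.$$

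*Proof.* Draw the $\sigma_G$ independently from $\mu$, and put $\eta=1/T$. For fixed $\mathcal C$ and $H$, the number $S$ of windows in $\mathcal C$ with $\sigma_G\in H$ is binomial with mean $m=N^d\mu(H)$. Since
$$\mathbb E(1+\eta)^S\le e^{\eta m}\le(1+\eta)^{(1+\eta)m},$$
Markov's inequality gives $\Pr[S>(1+\eta)m+W]\le(1+\eta)^{-W}\le e^{-W/(2T)}$.

There are at most $e^L$ subcubes. By Sauer's lemma, halfspaces cut out at most $(2^T+1)^{T+1}\le e^{2T^2}$ subsets of $\{\pm1\}^T$. The total failure probability is at most $1/e$. ∎

We use this workload from now on, always with $T\to\infty$ and $T\le b^2$. By $(*)$, $W=N^{o(1)}$.

### A.3 The Cascade

**Lemma 9.** Fix $\delta\in(0,1)$. For large $b$, no $\epsilon$-DP, $b$-accurate scheme admits measurable functions $K_G:\mathbb R^T\to[0,1]$ and $X_G:\mathbb R^T\to(0,\infty)$, indexed by full windows, with all four properties below.

1. $X_G(z)\le\prod_t(1+\sigma_{G,t}\kappa_t(z))$, where $\kappa_t(z)\in(-1,1)$ does not depend on $G$.
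2. $K_GX_G^\theta$ is a test for every $\theta\in[0,1]$.
3. $K_GX_G\le e^{(1-\delta)L}$ everywhere.
4. The average over $G$ of $\mathbb E_G[K_G(Z)X_G(Z)^{1-\delta}]$ is at least $e^{\epsilon+\delta}$.

*Proof.* Suppose they exist. In *experiment $d$*, draw a uniform full $G$ and generate $Z$ from $G$ with its first $d$ epochs emptied. Write $K=K_G(Z)$, $X=X_G(Z)$ and $a_d(\theta)=\mathbb E[KX^\theta]$. Property 2 and Lemma 7 give
$$a_d(\theta)\ge e^{-\epsilon}a_{d-1}(\theta)\qquad(0\le\theta\le1).\tag2$$

**Step 1: large scores are rare.** Let $d\ge1$. Given $Z$ and the last $k-d$ epochs, $G$ is uniform on a $d$-subcube. The function $Y(\sigma)=\prod_t(1+\sigma_t\kappa_t(Z))$ has mean 1 under $\mu$. Its logarithm is affine on $\{\pm1\}^T$, so each set $\{Y>y\}$ is cut out by a halfspace. Apply Lemma 8 to these sets. Integrating over $y\in[0,M]$, and separately using Markov's inequality at $y=M$, gives
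$$\mathbb E\min(X,M)\le1+\frac1T+MWN^{-d},\qquad\Pr[X>M]\le\frac2M+WN^{-d}.\tag3$$
Take $M=N^{d/2}$ and let $E_d$ be the event $X>M$. For large $b$, uniformly in $d\ge1$ and $\theta\in[0,1]$, (3) and Jensen's inequality yield
$$\mathbb E[KX^\theta;E_d^c]\le1+\delta/2,\qquad\Pr[E_d]\le N^{-d/3}.\tag4$$

**Step 2: recovering the loss.** Put $C=3\ln(4e^{\epsilon+\delta}/\delta^2)$ and $s_d=C/(d\ln N)$. Define $\theta_0=1-\delta$ and $\theta_d=(1+s_d)\theta_{d-1}$. By $(*)$, for large $b$ we have $s_d\le1$ and
$$\theta_k\le(1-\delta)\exp\big(C(1+\ln k)/\ln N\big)\le1.$$
We show by induction that $a_d(\theta_d)\ge e^{\epsilon+\delta}$. The case $d=0$ is Property 4.

Given the claim for $d-1$, (2) implies $a_d(\theta_{d-1})\ge1+\delta$. By (4), $\mathbb E[KX^{\theta_{d-1}};E_d]\ge\delta/2$. Hölder's inequality now gives
$$a_d(\theta_d)\ge\frac{\mathbb E[KX^{\theta_{d-1}};E_d]^{1+s_d}}{\mathbb E[K;E_d]^{s_d}}\ge\frac{\delta^2}4N^{ds_d/3}=e^{\epsilon+\delta}.$$

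**Step 3: the empty device.** By Property 3, $KX^\theta\le(KX)^\theta\le\min(X,e^{(1-\delta)L})^\theta$. Jensen's inequality and (3) with $d=k$ give
$$a_k(\theta_k)\le1+1/T+We^{-\delta L}=1+o(1).$$
This contradicts Step 2. ∎

Both applications use $h(z)=\mathrm{sgn}(z)(1-e^{-|z|})$. This function is odd, increasing and $C^1$. It satisfies $|h(z)|\le|z|$ and $|h(z)-z|\le z^2/2$. Moreover, $1+h(z)$ equals $e^z$ for $z\le0$ and $2-e^{-z}$ for $z\ge0$.

### A.4 Optimality of the Additive Filter (Thm. 1)

The number $2/(1+\sqrt{1-c})$ is the smaller root of $\lambda-c\lambda^2/4=1$. Fix $\lambda$ slightly above it, so that $\lambda-c\lambda^2/4>1$. Suppose a private, accurate scheme exists for the hard workload with $T=\lceil\lambda\epsilon b\rceil$. For a small constant $\delta$, set
$$\omega=\frac{(1-\delta)L}T,\qquad g(z)=1+h(\min(z,\omega)),\qquad K_G=1,\qquad X_G(z)=\prod_tg(\sigma_{G,t}z_t).$$

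**Property 1.** Take $\kappa_t(z)=h(\bar z_t)$, where $\bar z_t$ is $z_t$ clipped to $[-\omega,\omega]$. The bound holds because $h$ is odd and increasing.

**Property 2.** The function $g^\theta$ equals $e^{\theta z}$ on $z\le0$, is concave on $z\ge0$, and is differentiable at 0. By Lemma 7(b), it and its reflection are tests.

**Property 3.** Since $g\le1+\omega$, we have $X_G\le e^{T\omega}=e^{(1-\delta)L}$.

**Property 4.** On $y\ge0$, the function $\ln(2-e^{-y})$ starts at 0 with slope 1 and has second derivative at least $-2$. Hence, for all real $z$,
$$\ln g(z)\ge\min(z,\omega)-z^2\ge z-\frac{z^2}{4\omega}-z^2.$$
The hypothesis $n\ge n_0/c$ gives $v\le cL/\epsilon+2$ for large $b$. Using (1) and $v=o(b)$,
$$\mathbb E_G\ln X_G\ge(1-\beta)\frac Tb-\frac{Tv}{b^2}\Big(\frac1{4\omega}+1\Big)\ge\epsilon\Big(\lambda-\frac{c\lambda^2}{4(1-\delta)}\Big)-o(1).$$
For small enough $\delta$ and large $b$, this exceeds $(\epsilon+\delta)/(1-\delta)$. Jensen's inequality gives Property 4.

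This contradicts Lemma 9. Letting $\lambda$ decrease to the root proves the bound. Letting $c\to0$ and using $T_{\rm on}\ge\lfloor\epsilon b\rfloor$ proves the last assertion. ∎

### A.5 The Whole Window Is Charged (Thm. 2)

Fix $\eta\in(0,1)$, and set
$$T=\Big\lceil(1+\eta)^4\frac{\epsilon^2b^2}{2L}\Big\rceil,\qquad\lambda=\frac{(1+\eta)\epsilon b}T.$$
Then $\lambda\to0$ and $\lambda^2T/2\le L/(1+\eta)^2$. Suppose a private, accurate scheme exists for the hard workload. For a constant $\delta$ that is small in terms of $\eta$ and $\epsilon$, put $\rho=1-\delta$, $\tau=\sqrt{2\delta TL}$, and
$$X_G(z)=\prod_t\big(1+\lambda\sigma_{G,t}h(z_t)\big),\qquad K_G(z)=\sum_{\substack{\xi\in\{\pm1\}^T\\\langle\sigma_G,\xi\rangle\le\tau}}\ \prod_t\frac{1+\rho\xi_th(z_t)}2.$$
Thus $K_G(z)$ is the probability that $\langle\sigma_G,\xi\rangle\le\tau$, for independent signs $\xi_t$ with means $\rho h(z_t)$.

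**Property 1.** Take $\kappa_t(z)=\lambda h(z_t)$.

**Property 2.** It suffices to check $g=g_1g_2$, where $g_1=1\pm\rho h$ and $g_2=(1\pm\lambda h)^\theta$, for each choice of signs. Since $(1\pm h)''\le1\pm h$, we have $g_1-g_1''\ge\delta$. Uniformly in $z$ and $\theta$, we have $g_2=1+O(\lambda)$ and $g_2',g_2''=O(\lambda)$. So $g$ is $C^1$, and away from 0,
$$g-g''=(g_1-g_1'')g_2-2g_1'g_2'-g_1g_2''\ge\delta-O(\lambda)\ge0$$
for large $b$. Lemma 7(b) applies. Summing over the remaining $\xi$ with $\theta=0$ shows that $1-K_G$ is also a test.

**Property 3.** Let $y=\sum_t\sigma_{G,t}h(z_t)$. Then $X_G\le e^{\lambda y}$, and Hoeffding's inequality gives $K_G\le\exp(-(\rho y-\tau)_+^2/(2T))$. Maximizing over $y$,
$$\ln(K_GX_G)\le\frac{\lambda\tau}\rho+\frac{\lambda^2T}{2\rho^2}\le\Big(\frac{2\sqrt\delta}\rho+\frac1{\rho^2(1+\eta)^2}\Big)L\le(1-\delta)L$$
for small enough $\delta$.

**Property 4.** Work in experiment 0 and let $p=\mathbb E[1-K]$. Apply Lemma 7(a) $k$ times to the test $1-K_G$. In experiment $k$, the signs $\xi$ are independent of $G$. Lemma 8 and Hoeffding's inequality therefore give
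$$p\le e^{k\epsilon}\big(2e^{-\delta L}+We^{-L}\big)\le N^{-\delta/2}=o(1/b).$$
Next, $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. With (1), this gives
$$\mathbb E\ln X\ge\lambda\Big((1-\beta)\frac Tb-\Big(\frac12+\lambda\Big)\frac{Tv}{b^2}\Big)=(1+\eta)\epsilon-o(1).$$
Since $|\ln X|\le2\lambda T=O(b)$, the same lower bound holds for $\mathbb E[K\ln X]$. Jensen's inequality under the weight $K/(1-p)$ yields
$$\mathbb E[KX^{1-\delta}]\ge\exp\big((1-\delta)(1+\eta)\epsilon-o(1)\big)\ge e^{\epsilon+\delta}$$
for small enough $\delta$.

This contradicts Lemma 9. Letting $\eta\to0$ proves the theorem. ∎

## B Proof of Tightness (Thm. 3)

Put $\gamma=b^{-4}$ and $\Lambda=\ln(2k(N+1)^k/\gamma)=(1+o(1))L$. In both schemes, a device ignores its data with probability $\gamma$ and follows one of at most $2k(N+1)^k$ *cover strategies*, chosen uniformly. Each strategy thus has probability at least $e^{-\Lambda}$.

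Let $J$ be the total contribution of this branch to the output density of a single device. It does not depend on the data. In both cases, $L=o(b)$ and $n\le b^2$ for large $b$.

### B.1 Case 1

**Scheme.** Put
$$x=\frac\epsilon2,\quad\pi=1-e^{-x},\quad p=\frac{\ln(1+e^x)}{2\Lambda},\quad w=\frac1{\pi p},\quad b'=\frac b{\sqrt2}.$$
From $\pi\ge x/(1+x)$ and $\ln(1+e^x)\ge(1+x)/2$, we get $w\le8\Lambda/\epsilon$.

The cover strategy for a window $G$ sends $wA(G)$. Outside the cover branch, the device is *active* with probability $\pi$ and otherwise sends only zeros. Independently for each $t$, an active device sends $wA_t(F)$ with probability $p$ and 0 otherwise.

Let $\psi(u)=e^u-1-u$. We allow any $T\le\Lambda/\psi(w/b')$. Since $w/b'\to0$, this limit is at least $(1/64-o(1))\epsilon^2b^2/L$.

**Accuracy.** Each report has second moment at most $w+\gamma w^2$ and bias at most $\gamma(1+w)$. The mean squared error is at most $b^2+nw+o(1)\le(1.8+o(1))b^2$.

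**Privacy.** Fix an output and divide all densities by the density of the noise alone. Write $j$ for the resulting value of $J$. Let $e^{u_t}$ be the likelihood ratio in coordinate $t$ between sending $wA_t(F)$ and sending 0. Then $|u_t|\le w/b'$, and the cover strategy for $F$ ensures $j\ge\exp(-\Lambda+\sum_tu_t)$. Since $\psi(u)\le\psi(|u|)$, the active branch has ratio
$$\prod_t(1-p+pe^{u_t})\le\exp\Big(p\sum_tu_t+pT\psi(w/b')\Big)\le e^{2p\Lambda}j^p=(1+e^x)j^p.$$
By weighted AM–GM, $(1-\gamma)j^p\le1-\gamma+pj$. Also $\pi(1+e^x)=e^x-e^{-x}$. The total ratio is therefore at most
$$(1-\gamma)e^{-x}+(e^x-e^{-x})(1-\gamma+pj)+j\le e^x(1-\gamma+j),$$
using $p\le1/2$. It is at least $(1-\gamma)e^{-x}+j\ge e^{-x}(1-\gamma+j)$. Neither bound depends on $F$, so the scheme is $\epsilon$-DP. ∎

### B.2 Case 2

Put $\alpha=2\Lambda/\epsilon$ and $s=4\alpha$. Take $b'=(1-\eta)b$ for a small fixed $\eta$, so that $s\le b'$ for large $b$. Write $l_s$ for the Laplace density of scale $s$, and set $q=l_s*l_{b'}$. We first show that a device can produce a tilted version of $q$ through the fixed service.

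**Lemma 10.** Let $|a_1-a_0|\le1$, $q_i=q(\cdot-a_i)$ and $f=q_1^\alpha q_0^{1-\alpha}$. There is a probability density $\nu\le2\alpha\,l_s(\cdot-a_1)$ with $\nu*l_{b'}=f/\int f$.

*Proof.* Let $\varphi=\ln q$ and $g=l_s/q$. Since $q-b'^2q''=l_s$, we have $g=1-b'^2(\varphi''+\varphi'^2)$. We use three facts.

- The density $q$ is log-concave and $|\varphi'|\le1/b'$, so $0\le-b'^2\varphi''\le g$.
- The function $\ln g$ is $(2/s)$-Lipschitz.
- We have $q(y)\ge l_s(y)\int e^{-|u|/s}l_{b'}(u)\,du=l_s(y)\,s/(s+b')$, so $g\le2b'/s$.

With subscripts denoting shifts by $a_i$, differentiation gives
$$1-b'^2f''/f=\alpha g_1-(\alpha-1)g_0-\alpha(\alpha-1)b'^2(\varphi_1'-\varphi_0')^2.\tag5$$
Fix $y$, and let $m$ be the maximum of $g$ between $y-a_0$ and $y-a_1$. Then $g_0\le m$ and $g_1\ge(1-2/s)m$, so the first two terms total at least $m/2$. The subtracted term is at most $\alpha^2m^2/b'^2\le m/8$. Hence (5) is nonnegative.

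Take $\nu=(f-b'^2f'')/\int f$. As in Lemma 7(b), $\nu*l_{b'}=f/\int f$, so $\nu$ has mass 1. Finally, $\int f\ge1$ by Jensen's inequality, and (5) gives
$$\nu\le\alpha g_1f\le\alpha e^{\alpha/b'}l_s(\cdot-a_1)\le2\alpha\,l_s(\cdot-a_1).\qquad∎$$

**Scheme.** Outside the cover branch, the device sends $A(F)+\mathrm{Lap}(s)^{\otimes T}$. There is one cover strategy for each ordered pair $(G,G')$ of neighbors. It draws coordinates independently from Lemma 10, with $a_1=A_t(G)$ and $a_0=A_t(G')$. We allow any $T\le\epsilon^2b'^2/(2\Lambda)$.

**Accuracy.** Here $L^2=o(b)$. A cover report has second moment at most $2\alpha(1+2s^2)\le b^2$, so the cover branch adds $o(b^2)$ to the error. The mean squared error is at most $2b'^2+2ns^2+o(b^2)$. Since $ns^2=o(b^2)$, this is below $2b^2$ for large $b$.

**Privacy.** We use [16, Prop. 3.3]: if two densities satisfy $|\ln(q_1/q_0)|\le u$ everywhere, then $\int q_1^\alpha q_0^{1-\alpha}\le e^{\alpha(\alpha-1)u^2/2}$ for $\alpha>1$. Here $u=1/b'$.

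For neighbors $F,F'$, let $P,P'$ be the output densities outside the cover branch. The cover strategy for $(F,F')$ gives, pointwise,
$$P^\alpha P'^{1-\alpha}\le e^{\alpha(\alpha-1)T/(2b'^2)}e^\Lambda J\le e^{\alpha\epsilon}J.$$
Taking $\alpha$-th roots and applying weighted AM–GM, we get $(1-\gamma)P\le e^\epsilon\big(J/\alpha+(1-\gamma)P'\big)$. For large $b$, $1+e^\epsilon/\alpha\le e^\epsilon$. Therefore
$$(1-\gamma)P+J\le e^\epsilon\big((1-\gamma)P'+J\big).$$
This is $\epsilon$-DP. Letting $\eta\to0$ proves Case 2. ∎

## C Proof of Off-Device Capacity (Thm. 4)

We use two classical facts. Let $B$ be the Euclidean unit ball in $\mathbb R^T$ and let $u$ be a uniform unit vector.

- **Spherical caps.** For a unit vector $x$ and $r\ge0$, $\Pr[\langle u,x\rangle>r]\le e^{-Tr^2/2}$.
- **Urysohn's inequality.** A convex body $C$ satisfies $\mathrm{vol}(C)\le\mathrm{vol}(B)\,(\mathbb E\max_{x\in C}\langle u,x\rangle)^T$.

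**Mechanism.** Put $\ell=\ln(nkN)$ and let $T\le\epsilon^2b^2/(256\ell)$. Let $S_d(D)$ be the set of values $Q(D')$ over databases $D'$ that differ from $D$ in at most $d$ device-epochs. Define
$$s(D,y)=\min\{d:y\in S_d(D)+b\sqrt T\,B\},$$
with $\min\emptyset=\infty$. Output $Y$ with density proportional to $e^{-\epsilon s(D,y)/2}$.

**Privacy.** The support does not depend on $D$, and on it $s$ changes by at most 1 between neighbors. The unnormalized density and its integral thus each change by a factor of at most $e^{\epsilon/2}$.

**Accuracy.** Fix $D$. Let $V$ consist of 0 and all vectors $(A(F')-A(F^i))/j$, where $F'$ differs from $F^i$ in exactly $j\ge1$ epochs. Then
$$S_d(D)\subseteq Q(D)+d\cdot\mathrm{conv}(V).$$
For each $j$ there are at most $n(kN)^j\le e^{j\ell}$ such vectors, each of norm at most $2\sqrt T/j$. For $r\ge\sqrt{2\ell+2}$, the cap bound gives
$$\Pr\Big[\max_{x\in V}\langle u,x\rangle>2r\Big]\le\sum_{j\ge1}e^{j\ell-j^2r^2/2}\le2e^{\ell-r^2/2}.$$
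Integrating, $\mathbb E\max_{x\in V}\langle u,x\rangle\le2(\sqrt{2\ell+2}+1)\le4\sqrt\ell$ once $\ell\ge9$.

The normalizing integral is at least $\mathrm{vol}(b\sqrt T\,B)$. Urysohn's inequality therefore yields
$$\Pr[s(D,Y)=d]\le e^{-\epsilon d/2}\Big(1+\frac{4d\sqrt\ell}{b\sqrt T}\Big)^T\le e^{-\epsilon d/4}.$$
Finally, $\|Y-Q(D)\|_2\le\sqrt T\,(b+2s(D,Y))$. The mean squared error is thus at most $b^2+O_\epsilon(b)$, which is below $2b^2$ for large $b$. ∎
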